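# Limits of generator choice for calibration estimation with inaccurate initial weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman calibration of a non-probability sample is doubly robust under a product-rate condition on the $L_2$ error of the initial weights. We study how far this norm can be weakened. Let a given initial weight function have $L_a$ error at most $\epsilon$, where $1\le a\le2$, and let the outcome regression lie uniformly within $\eta$ of a linear function of $p\ge3$ calibration variables. We assume ignorable selection, overlap, leverages of order at most $p$, and $p^2\log N\le N$, where $N$ is the population size. The smallest worst-case root mean squared error available from a Bregman generator is then of order $N^{-1/2}+\eta\min(p^{1/a-1/2}\epsilon,\epsilon^{a/2})$, even if the generator is chosen from the data. A Huber distance centered at the initial weights achieves $N^{-1/2}+\eta\epsilon+\eta\epsilon^{a/2}(p/N)^{(2-a)/4}$ up to a logarithmic factor. Our main lower bound shows that this rate is optimal, up to logarithmic factors, among all weights that ignore the outcomes and use the nonsampled covariates only through their totals. The two rates can differ polynomially.

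## 1 Introduction

Calibration turns a set of initial weights into weights that reproduce known population totals. One set of weights usually serves every study variable. In a non-probability sample, the initial weights come from an estimated propensity score, so the calibration step starts from weights that are partly wrong.

Deville and Särndal (1992) formulated calibration as distance minimization, and Kwon, Kim and Qiu (2025) developed a generalized entropy version. Kim, Kwon and Qiu (2026), hereafter KKQ, proposed a Bregman divergence on the weights and treated its generator as a tuning device. They showed that contrast entropy is design-optimal under Poisson sampling. For non-probability samples, they obtained an oracle expansion when the $L_2$ error of the initial weights, multiplied by that of the linear outcome model, is $o_p(N^{-1/2})$.

The $L_2$ norm is severe on localized errors. Suppose a propensity learner is accurate except on a subgroup of probability $\epsilon$. The uncalibrated estimator of a bounded outcome then has bias $O(\epsilon)$, but the $L_2$ error of the weights is of order $\sqrt\epsilon$. The loss could come from the proof, from the generator, or from calibration itself.

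We separate these possibilities by measuring the error of a given initial weight function in $L_a$, $1\le a\le2$. The error $\eta$ of the linear outcome model is measured in the supremum norm. Under ignorable selection, overlap, a leverage bound and $p^2\log N\le N$, the answer is governed by
$$
\psi_{\rm B}=\min\{p^{1/a-1/2}\epsilon,\ \epsilon^{a/2}\},\qquad \psi_*=\epsilon^{a/2}(p/N)^{(2-a)/4}. \tag{1.1}
$$

We make three contributions. First, when $\psi_{\rm B}$ exceeds a constant multiple of $N^{-1/2}$, we construct one population on which all generators simultaneously have error at least of order $\eta\psi_{\rm B}$. Squared loss has worst-case error $O(N^{-1/2}+\eta\psi_{\rm B})$, so generator tuning gains at most a constant factor. Second, we show that a Huber distance replaces $\psi_{\rm B}$ by $\epsilon+\psi_*$, up to a factor $(\log N)^{1/4}$. Its weights are positive and bounded, and it can reproduce the design-optimal regression estimator when the initial weights are correct. Third, we prove a lower bound that matches this rate up to logarithmic factors. It covers every outcome-free weighting rule based on the sample and the totals, with no convexity or continuity requirement.

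For example, take $a=1$, $\eta=1$ and $p\asymp1/\epsilon\asymp N^{1/3}$. The best generator has rate $N^{-1/6}$, while the best weighting rule has rate $N^{-1/3}$ up to logarithmic factors.

Section 2 defines the model. Section 3 describes the Huber weights and reviews related work. Section 4 states the risk bounds, and Section 5 discusses their scope. Complete proofs follow in the supplementary material.

## 2 Setting and preliminary

Let $(\mathbf x_i,y_i,\delta_i)$, $i=1,\dots,N$, be independent copies of $(\mathbf X,Y,\delta)$, with $\delta\perp Y\mid\mathbf X$. Outcomes are observed on $S=\{i:\delta_i=1\}$. Write
$$
\pi(\mathbf x)=\mathbb P(\delta=1\mid\mathbf X=\mathbf x),\qquad d=1/\pi,\qquad m(\mathbf x)=\mathbb E(Y\mid\mathbf X=\mathbf x),
$$
and $d_i=d(\mathbf x_i)$. We estimate $\mu=N^{-1}\sum_{i=1}^Ny_i$ by $\widehat\mu=N^{-1}\sum_{i\in S}\omega_iy_i$. The weights are calibrated if
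$$
\sum_{i\in S}\omega_i\mathbf x_i=\mathbf T:=\sum_{i=1}^N\mathbf x_i. \tag{2.1}
$$

The initial weights are $w_i=w(\mathbf x_i)$. We treat $w$ as a fixed function, as when it is trained on independent data. Corollary 4.1 allows weights learned from the same data.

A *generator* is a strictly convex, continuously differentiable function $G$ on an open interval, with derivative $g$. Its Bregman weights solve (2.1) together with
$$
g(\omega_i)=g(w_i)+\mathbf x_i^\top\boldsymbol\lambda,\qquad i\in S. \tag{2.2}
$$
KKQ multiply the weights by $|S|/N$ before applying $G$. This amounts to a sample-dependent generator, which our results allow.

Fix constants $K\ge40$, $1<\nu_1\le3/2$ and $\nu_2\ge4$. Throughout,
$$
p\ge3,\qquad p^2\log N\le N,\qquad 1\le a\le2,\qquad 0<\epsilon,\eta\le1. \tag{2.3}
$$

**Assumption 1 (Leverage).** The vector $\mathbf X\in\mathbb R^p$ contains the constant 1, the matrix $\Sigma=\mathbb E(\mathbf X\mathbf X^\top)$ is positive definite, and $\mathbf X^\top\Sigma^{-1}\mathbf X\le Kp$ almost surely.

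**Assumption 2 (Overlap).** The functions $d$ and $w$ take values in $[\nu_1,\nu_2]$.

**Assumption 3 (Weight error).** $\mathbb E|w(\mathbf X)-d(\mathbf X)|^a\le\epsilon^a$.

**Assumption 4 (Outcome).** We have $m(\mathbf x)=\mathbf x^\top\boldsymbol\beta+r(\mathbf x)$, where $\mathbb E(\mathbf X^\top\boldsymbol\beta)^2\le1$ and $|r|\le\eta$. Also, $\mathbb V(Y\mid\mathbf X)\le1$.

Let $\mathcal P$ be the class of pairs $(\mathbb P,w)$ satisfying these assumptions, and define the risk
$$
\mathcal R(\widehat\mu)=\sup_{\mathcal P}\{\mathbb E(\widehat\mu-\mu)^2\}^{1/2}.
$$

A *weighting rule* is any measurable map from $(N,S,(\mathbf x_i)_{i\in S},\mathbf T,w)$ to real weights. It may depend on $a,\epsilon,\eta$, and it need not satisfy (2.1). Examples include inverse probability weighting, Deville–Särndal calibration, Bregman calibration, and soft calibration with fixed tolerances.

All results hold for $N\ge N_0$. The positive constants $c,C,N_0$ depend only on $K,\nu_1,\nu_2$ and, for the Huber weights, on the choices $q$ and $C_0$ below.

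## 3 Huber calibration framework

### 3.1 Weights and a comparison inequality

Let $\rho$ be the function of Huber (1964) with threshold $\tau$. It equals $t^2/2$ for $|t|\le\tau$ and $\tau|t|-\tau^2/2$ otherwise. Fix a positive continuous function $q$ on $[\nu_1,\nu_2]$, and put $q_i=q(w_i)$. The Huber weights $\widehat\omega_i$ minimize
$$
\sum_{i\in S}q_i\,\rho\Big(\frac{\omega_i-w_i}{q_i}\Big)\quad\text{subject to (2.1) and }1\le\omega_i\le\nu_2+1. \tag{3.1}
$$
Among minimizers we take the one of least Euclidean norm. If the problem is infeasible, we keep the initial weights. Denote the resulting estimator by $\widehat\mu_{\rm H}$. For $q(w)=w$, the objective has the ratio form of Deville and Särndal.

The following inequality takes the place of the Pythagorean equality.

**Lemma 3.1.** *Suppose $z_i=\mathbf x_i^\top\boldsymbol\lambda_0$ satisfies $|z_i|\le\tau/2$ on $S$, and the weights $d_i+q_iz_i$ are feasible for (3.1). Write $\widehat\omega_i=w_i+q_i(z_i+u_i)$ and $h_i=(d_i-w_i)/q_i$. Then*
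$$
\sum_{i\in S}q_i\rho(u_i)\le3\sum_{i\in S}q_i\rho(h_i).
$$

Here $z_i$ is the adjustment that sampling noise would require of the true weights. The remaining adjustment $u_i$ is controlled by the error of the initial weights, and large errors are charged only linearly.

Objective (3.1) is curved near each unit's own initial weight and linear farther away. A generator cannot behave in this way for all units at once. An interval of weights that is cheap for one unit to cross is also cheap for every unit that starts inside it. Our lower bound for generators rests on this observation.

### 3.2 Related work and distinctions

**Choice of calibration distance.** Haziza and Lesage (2016) explain that, under nonresponse, the calibration function acts as an implicit response model. Chan, Yam and Zhang (2016) and Wang and Zubizarreta (2020) prove efficiency of balancing weights under approximation conditions. Lee and Kim (2026) combine Bregman calibration with learned predictors, and Ma, Wu and Zhang (2026) compare distances through second-order bias. Robust calibration has also been used against outlying observations (Duchesne, 1999). Our comparison concerns worst-case rates when only the size of the error in the initial weights is known.

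**Structure-agnostic lower bounds.** Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that the product of $L_2$ nuisance errors is unavoidable for black-box estimators. Our term $\eta\epsilon$ is of that known type. The term $\eta\psi_*$ can be polynomially larger, and our proof of it uses the requirement that one set of weights serve all outcomes. To our knowledge, this term and the lower bound over all generators are new.

**Nonlinear recovery.** The form of $\psi_*$ comes from estimation over $\ell_a$ balls, where thresholding outperforms linear rules (Donoho and Johnstone, 1994). Related gaps occur in compressed sensing (Cohen, Dahmen and DeVore, 2009), and $p^{1/a-1/2}$ is the classical bound for projections in $L_a$ (Lewis, 1978). Lower bounds for vector estimation do not directly apply here, because the supremum over outcomes lies outside the expectation. A rule can accept a large variance in each cell in order to remove bias.

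Our proof handles this by combining a subspace of Kashin (1977) with three existing ideas. Averaging can linearize a nonlinear projection (Lindenstrauss, 1964). Integration by parts against a prior bounds an average derivative (Gill and Levit, 1995). Polynomial approximation limits the bias reduction that extra variance can buy (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

## 4 Minimax properties

### 4.1 Bregman calibration with an arbitrary generator

Let $\widehat\mu_{\rm sq}$ use $G(\omega)=\omega^2/2$. To keep its risk finite, we revert to the initial weights if there is no solution or if some $|\omega_i|>N$.

**Theorem 4.1 (Limit of generator choice).** *Under (2.3), the following hold.*

*(i) $\mathcal R(\widehat\mu_{\rm sq})\le C(N^{-1/2}+\eta\psi_{\rm B})$.*

*(ii) There are a pair in $\mathcal P$ with $|Y|\le\eta$ and an event of probability at least $0.9$ on which, for every generator and every solution of (2.1)–(2.2),*
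$$
|\widehat\mu-\mu|\ge\eta\,(\psi_{\rm B}/512-CN^{-1/2}).
$$

The event in (ii) is common to all generators. The generator may therefore be chosen using the outcomes, the full covariate frame, or the true propensity score. Every estimator also has risk at least $(2N)^{-1/2}$, as shown in Section D. Hence the best risk within the Bregman family has order exactly $N^{-1/2}+\eta\psi_{\rm B}$.

### 4.2 Huber calibration

**Theorem 4.2.** *Assume (2.3), and let $\tau=C_0(p\log N/N)^{1/2}$, with $C_0$ sufficiently large in terms of $K,\nu_1,\nu_2$ and $q$. Then*
$$
\mathcal R(\widehat\mu_{\rm H})\le C\big\{N^{-1/2}+\eta\epsilon+\eta\psi_*(\log N)^{(2-a)/4}\big\}.
$$
*For a pair in $\mathcal P$ with $w=d$, with probability at least $1-N^{-4}$,*
$$
\widehat\mu_{\rm H}=\frac{\mathbf T^\top\widehat{\boldsymbol\beta}_q}{N}+\frac1N\sum_{i\in S}d_i(y_i-\mathbf x_i^\top\widehat{\boldsymbol\beta}_q),\qquad
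\widehat{\boldsymbol\beta}_q=\Big(\sum_{i\in S}q_i\mathbf x_i\mathbf x_i^\top\Big)^{-1}\sum_{i\in S}q_i\mathbf x_iy_i. \tag{4.1}
$$

The weights do not depend on $a$, $\epsilon$ or $\eta$. With $q(w)=w^2-w$, expression (4.1) is the design-optimal regression estimator for Poisson sampling (Montanari, 1987), which contrast entropy reproduces to first order.

Lemma 3.1 is deterministic, so it also applies to learned weights.

**Corollary 4.1 (Estimated propensities).** *Let Assumptions 1 and 4 hold, let $d$ take values in $[\nu_1,\nu_2]$, and suppose $p^2\log N=o(N)$. Let $w_i\in[\nu_1,\nu_2]$ be computed from $(\mathbf x_l,\delta_l)_{l\le N}$ and independent randomization, with or without cross-fitting. Take $q\equiv1$ and $\tau$ as in Theorem 4.2. Put $\widehat\epsilon=N^{-1}\sum_{i\in S}|w_i-d_i|$. If*
$$
\widehat\epsilon=o_p(1),\qquad \sqrt N\,\eta\,\{\widehat\epsilon+(\tau\widehat\epsilon)^{1/2}\}=o_p(1), \tag{4.2}
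$$
*then, with $\boldsymbol\beta^\circ=\{\mathbb E(\delta\mathbf X\mathbf X^\top)\}^{-1}\mathbb E(\delta\mathbf XY)$,*
$$
\widehat\mu_{\rm H}=\frac{\mathbf T^\top\boldsymbol\beta^\circ}{N}+\frac1N\sum_{i\in S}d_i(y_i-\mathbf x_i^\top\boldsymbol\beta^\circ)+o_p(N^{-1/2}).
$$

This is the oracle expansion of KKQ for squared loss. Condition (4.2) uses a weaker norm for the weights and a stronger norm for the outcome model, so neither condition contains the other.

The difference can decide whether root-$N$ estimation is possible. Take $a=1$, $p\asymp1/\epsilon\asymp N^{1/3}$ and $\eta=N^{-1/5}$. The population in Theorem 4.1(ii) satisfies (4.2), yet every generator has error at least $cN^{-11/30}$ there with probability at least $0.9$.

### 4.3 Lower bound for all weighting rules

**Theorem 4.3.** *Under (2.3), every weighting rule, as defined in Section 2, satisfies*
$$
\mathcal R(\widehat\mu)\ge c\left\{N^{-1/2}+\eta\epsilon+\frac{\eta\psi_*}{\log^{3/2}(e+N\psi_*^2)}\right\}.
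$$

Thus Huber calibration is minimax among weighting rules up to logarithmic factors. In two regimes the conclusions are free of logarithmic loss.

**Corollary 4.2.** *Assume (2.3), and let $\mathcal R^*$ be the infimum of the risk over weighting rules.*

*(i) If $\epsilon\ge(p\log N/N)^{1/2}$, then $\mathcal R^*\asymp N^{-1/2}+\eta\epsilon$.*

*(ii) If $\eta=1$, then $\mathcal R^*=O(N^{-1/2})$ if and only if $\epsilon=O(p^{1/2-1/a}N^{-1/2})$.*

Part (i) follows from Theorems 4.2 and 4.3. Part (ii) follows from Theorems 4.1(i) and 4.3, since $N\psi_*^2=(\sqrt N\,p^{1/a-1/2}\epsilon)^a$. Table 1 displays the two endpoints of the scale.

| Method | $a=2$ | $a=1$ |
|---|---|---|
| Best Bregman generator | $\epsilon$ | $\min(\epsilon\sqrt p,\sqrt\epsilon)$ |
| Best weighting rule | $\epsilon$ | $\epsilon+\sqrt\epsilon\,(p/N)^{1/4}$, up to logarithms |

*Table 1. The risk has order $N^{-1/2}+\eta\times\text{entry}$.*

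*Remark 1 (Cost of calibration).* Suppose a rule satisfies (2.1) whenever the sampled covariates span $\mathbb R^p$. The last two terms in Theorem 4.3 then persist when the outcomes are restricted to $|Y|\le\eta$. For these outcomes, the uncalibrated weights have error $O\{\eta(N^{-1/2}+\epsilon)\}$. Take $a=\eta=1$, $\epsilon=N^{-1/2}$ and $p\to\infty$. The initial weights are then uniformly root-$N$ consistent for bounded outcomes, and every such calibration rule loses this property in mean square.

## 5 Discussion

When the initial weights are judged in $L_2$, Bregman calibration is rate-optimal among weighting rules in our model. In every weaker norm $L_a$, $1\le a<2$, there are regimes in which no generator is. A distance centered at each unit's initial weight removes the avoidable part of the loss. Theorem 4.3 shows that the rest, up to logarithms, is inherent in using totals to build one set of weights for all outcomes.

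A logarithmic gap remains for $a<2$ when $\epsilon$ lies between $p^{1/2-1/a}N^{-1/2}$ and $(p\log N/N)^{1/2}$. Theorem 4.3 does not cover outcome-guided tolerances, or rules that reuse the individual covariates of nonsampled units after $w$ has been supplied. The threshold $\tau$ depends on the leverage and overlap constants, and we have not studied its selection from data.

## Supplementary material

### A. Proof of Lemma 3.1

Let $D_i(t)=\rho(z_i+t)-\rho(z_i)-z_it$. For $t\ge0$, we have $D_i'(t)=\min(t,\tau-z_i)$, which lies between $\rho'(t)/2$ and $3\rho'(t)/2$. The case $t\le0$ is symmetric. Hence
$$
\rho(t)/2\le D_i(t)\le3\rho(t)/2.
$$
Both $\widehat\omega_i$ and $d_i+q_iz_i=w_i+q_i(z_i+h_i)$ are calibrated. Thus $\sum_Sq_i(u_i-h_i)\mathbf x_i=0$, and so $\sum_Sq_iz_iu_i=\sum_Sq_iz_ih_i$. Optimality in (3.1) now gives $\sum_Sq_iD_i(u_i)\le\sum_Sq_iD_i(h_i)$, which proves the lemma. ∎

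### B. Proofs of Theorem 4.1(i), Theorem 4.2 and Corollary 4.1

Take $q\equiv1$ for squared loss. Both rules are invariant under invertible linear transformations of the covariates. We may therefore assume $\mathbb E(\delta_iq_i\mathbf x_i\mathbf x_i^\top)=I$. Then $\Sigma\preceq CI$ and $\|\mathbf x_i\|^2\le Cp$. Define
$$
\langle f\rangle=\frac1N\sum_{i\in S}q_if_i,\qquad H=\langle\mathbf x\mathbf x^\top\rangle,\qquad \mathbf Z=\frac1N\sum_{i=1}^N(1-\delta_id_i)\mathbf x_i,\qquad \tau_0=\Big(\frac{p\log N}N\Big)^{1/2}.
$$

**Concentration.** We use the matrix Bernstein inequality (Tropp, 2012). Let $A_1,\dots,A_N$ be independent centered $p_1\times p_2$ matrices with $\|A_i\|\le R$, $\|\mathbb EA_iA_i^\top\|\le v$ and $\|\mathbb EA_i^\top A_i\|\le v$. Their average has norm above $t$ with probability at most $(p_1+p_2)\exp\{-Nt^2/(2v+2Rt/3)\}$.

Apply this with $R,v\le Cp$ to $H-I$ and to $\mathbf Z$. Apply it also to $\mathbf x_i^\top\mathbf Z$ conditionally on $\mathbf x_i$, after removing the $i$th term, which is at most $Cp/N$ in absolute value. We obtain an event $\mathcal E$, determined by $(\mathbf x_i,\delta_i)_{i\le N}$ and of probability at least $1-N^{-4}$, on which
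$$
\|H-I\|+\|\mathbf Z\|+\max_i|\mathbf x_i^\top\mathbf Z|\le C\tau_0\le1/2.
$$
Put $z_i=\mathbf x_i^\top H^{-1}\mathbf Z$. Since $\sqrt p\,\tau_0\le1$, on $\mathcal E$ we have
$$
|z_i|\le C\tau_0+C\sqrt p\,\tau_0^2\le\tau/2
$$
for large $C_0$. The weights $d_i+q_iz_i$ satisfy (2.1), and they lie in $[1,\nu_2+1]$ for large $N$. Lemma 3.1 therefore applies on $\mathcal E$.

**Error decomposition.** Let $e_i=y_i-m(\mathbf x_i)$, $r_i=r(\mathbf x_i)$ and $\boldsymbol\gamma=\mathbb E\langle\mathbf xr\rangle$. Bessel's inequality gives $\|\boldsymbol\gamma\|\le C$. On $\mathcal E$, any calibrated weights $\omega_i=w_i+q_i(z_i+u_i)$ satisfy
$$
\begin{aligned}
\widehat\mu-\mu={}&\frac1N\sum_{i=1}^N(\delta_id_i-1)(r_i-\mathbf x_i^\top\boldsymbol\gamma+e_i)+\mathbf Z^\top H^{-1}\langle\mathbf x(r-\mathbf x^\top\boldsymbol\gamma)\rangle\\
&+\langle(u-h)r\rangle+\langle(z+u-h)e\rangle.
\end{aligned}\tag{B.1}
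$$
We bound the four terms in turn.

- The first is centered and has variance at most $C/N$.
- The vector $\langle\mathbf x(r-\mathbf x^\top\boldsymbol\gamma)\rangle$ is centered, with mean squared norm at most $Cp/N$. The second term thus has second moment at most $Cp^2\log N/N^2\le C/N$ on $\mathcal E$.
- The third is bounded by $\eta(\langle|u|\rangle+\langle|h|\rangle)$, and $\mathbb E\langle|h|\rangle^2\le\epsilon^2+C/N$.
- Given all $(\mathbf x_i,\delta_i)$, the fourth has second moment at most $C\langle(z+u-h)^2\rangle/N$.

Off $\mathcal E$, both rules have $|\omega_i|\le N$. Since $|m|\le1+\sqrt{Kp}$, their conditional mean squared error is at most $CN^3$, which contributes at most $C/N$. Consequently, if $\langle u^2\rangle\le C$ on $\mathcal E$, then
$$
\mathbb E(\widehat\mu-\mu)^2\le C\big\{N^{-1}+\eta^2\epsilon^2+\eta^2\,\mathbb E(\langle|u|\rangle^21_{\mathcal E})\big\}. \tag{B.2}
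$$

**Squared loss.** Here $u$ is linear in $\mathbf x$ and $\langle(u-h)\mathbf x\rangle=0$. It is therefore the least squares projection of $h$. On $\mathcal E$,
$$
\langle|u|\rangle^2\le\langle u^2\rangle\le\min\{\langle h^2\rangle,\ 2\|\langle h\mathbf x\rangle\|^2\}\le C.
$$
In particular $|\omega_i|\le C\sqrt N$, so the rule does not revert to $w$.

If $p\epsilon^a>1$, use $\mathbb E\langle h^2\rangle\le C\epsilon^a=C\psi_{\rm B}^2$. Otherwise let $a'$ be the exponent conjugate to $a$. For a unit vector $\mathbf b$, interpolation between $L_2$ and $L_\infty$ gives $\|\mathbf X^\top\mathbf b\|_{L_{a'}}\le Cp^{1/a-1/2}$. Hölder's inequality bounds the mean of $\langle h\mathbf x\rangle$, and adding its variance gives
$$
\mathbb E\|\langle h\mathbf x\rangle\|^2\le C(p^{1/a-1/2}\epsilon)^2+Cp\epsilon^a/N\le C(\psi_{\rm B}^2+N^{-1}).
$$
Since $\epsilon\le\psi_{\rm B}$, (B.2) proves Theorem 4.1(i).

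**Huber weights.** The range restriction gives $|u_i|\le C$ on $\mathcal E$. We have
$$
|t|\le\{2\rho(t)\}^{1/2}+2\rho(t)/\tau,\qquad \rho(t)\le\min(t^2,\tau|t|)\le\tau^{2-a}|t|^a.
$$
Lemma 3.1 and the Cauchy–Schwarz inequality yield
$$
\langle|u|\rangle\le C\{\tau^{2-a}\langle|h|^a\rangle\}^{1/2}+6\langle|h|\rangle. \tag{B.3}
$$
Substitution in (B.2) proves the risk bound of Theorem 4.2. If $w=d$, then $h=0$, so $u=0$ on $\mathcal E$. This gives (4.1).

**Learned weights.** When $q\equiv1$, the event $\mathcal E$ and the first two terms of (B.1) do not involve $w$. The second term is $o_p(N^{-1/2})$ because $p^2\log N=o(N)$.

Inequality (B.3) with $a=1$ gives $\langle|u|\rangle\le C\{\widehat\epsilon+(\tau\widehat\epsilon)^{1/2}\}$. The third term is therefore $o_p(N^{-1/2})$ by (4.2). So is the fourth, because
$$
\langle(z+u-h)^2\rangle\le C\langle|z|+|u|+|h|\rangle=o_p(1).
$$
Finally, $\boldsymbol\beta+\boldsymbol\gamma=\boldsymbol\beta^\circ$, so the first term gives the expansion in Corollary 4.1. ∎

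### C. Proof of Theorem 4.1(ii)

**The population.** Put
$$
\kappa=\min(p,\epsilon^{-a}),\qquad t=\epsilon\kappa^{1/a}\le1,\qquad k=\lceil\sqrt\kappa\rceil+2.
$$
Then $\sqrt\kappa\le k\le4\sqrt\kappa$ and $t/\sqrt\kappa=\psi_{\rm B}$. Define three groups and a scalar covariate $\xi$ as follows.

| Group | Probability | $\xi$ | $w$ | $d$ |
|---|---|---|---|---|
| $A_+$ | $1/4$ | uniform on $[1,2]$ | $3+t(\xi-1)/2$ | $w$ |
| $A_-$ | $1/4$ | uniform on $[-2,-1]$ | $3+t(-\xi-1)/2$ | $w$ |
| $A_0$ | $1/(4\kappa)$ | $k$ | $3$ | $3+t$ |

Divide the remaining probability equally among $p-2$ further groups, on which $\xi=0$ and $w=d=3$. Let $\mathbf X$ consist of $1$, $\xi$ and the indicators of these further groups. Write $A=A_+\cup A_-$, and set $Y=\eta\xi1_A/2$.

Assumptions 2 and 4 hold, and $\mathbb E|w-d|^a=\epsilon^a/4$. The leverage on a further group is at most $4p$. Since $\mathbb E\{(b_0+b_1\xi)^21_A\}\ge(b_0^2+b_1^2)/2$, the leverage elsewhere is at most $2(1+k^2)\le34p$. The pair therefore belongs to $\mathcal P$.

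**The event.** Let $F_\pm$ be the distribution function of $\delta w1_{A_\pm}$, and let $\widehat F_\pm$ be its empirical version. By the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold together with probability at least $0.9$:
$$
\begin{gathered}
\Big|\sum_{i\in A}(\delta_id_i-1)\Big|+\Big|\sum_{i\in A}(\delta_id_i-1)\xi_i\Big|+k\Big|\sum_{i\in A_0}(\delta_id_i-1)\Big|\le C\sqrt N,\\
|S\cap A_0|\ge N/(32\kappa),\qquad \|\widehat F_\pm-F_\pm\|_\infty\le CN^{-1/2}.
\end{gathered}\tag{C.1}
$$

Work on this event, and take any generator and any solution. Put $D=N^{-1}\sum_{i\in A_0}(\delta_i\omega_i-1)$. Calibration gives
$$
\frac1N\sum_{i\in A}(\delta_i\omega_i-1)=-D,\qquad \frac1N\sum_{i\in A}(\delta_i\omega_i-1)\xi_i=-kD. \tag{C.2}
$$
Thus $|\widehat\mu-\mu|=\eta k|D|/2$. It suffices to show that $k|D|\ge\psi_{\rm B}/256-CN^{-1/2}$. By (2.2), all sampled units in $A_0$ have the same weight, say $\omega_*$.

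**Case 1: $\omega_*\le3+t/2$.** Each of these units falls short of its true weight by at least $t/2$. By (C.1),
$$
k|D|\ge kt/(64\kappa)-CN^{-1/2}\ge\psi_{\rm B}/64-CN^{-1/2}.
$$

**Case 2: $\omega_*>3+t/2$.** On $A\cup A_0$, equation (2.2) reads $g(\omega_i)-g(w_i)=\lambda_0+\lambda_1\xi_i$. Set $\Lambda=|\lambda_0|+|\lambda_1|$. The equation on $A_0$ gives
$$
g(3+t/2)-g(3)<k\Lambda.
$$
We can therefore partition $[3,3+t/2]$ into $k$ intervals, on each of which $g$ increases by at most $\Lambda$.

On at least one of $A_+$ and $A_-$, say $A'$, the quantity $\lambda_0+\lambda_1\xi$ has constant sign and absolute value at least $\Lambda$. If the sign is positive, every sampled unit in $A'$ moves at least to the right endpoint of its interval. If it is negative, every such unit moves at least to the left endpoint.

Let $\phi(w)$ be the distance from $w$ to that endpoint, with $\phi=0$ outside $[3,3+t/2]$. Its total variation is at most $t$. If the intervals have lengths $l_j$, then $\int\phi=\sum_jl_j^2/2\ge t^2/(8k)$. The distributions $F_\pm$ have density at least $1/(8t)$ on $[3,3+t/2]$. Integration by parts and (C.1) give
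$$
\frac1N\sum_{i\in S\cap A'}|\omega_i-w_i|\ge\frac t{64k}-CN^{-1/2}\ge\frac{\psi_{\rm B}}{256}-CN^{-1/2}. \tag{C.3}
$$

Every product $(\omega_i-w_i)(\lambda_0+\lambda_1\xi_i)$ on $S\cap A$ is nonnegative, and $w=d$ on $A$. Hence (C.1) and (C.2) imply
$$
\frac\Lambda N\sum_{i\in S\cap A'}|\omega_i-w_i|\le\frac1N\sum_{i\in S\cap A}(\omega_i-d_i)(\lambda_0+\lambda_1\xi_i)\le\Lambda(k|D|+CN^{-1/2}).
$$
Dividing by $\Lambda>0$ and using (C.3) completes the proof. ∎

### D. Proof of Theorem 4.3

Fix a weighting rule with finite risk $\mathcal R$. We construct a family of populations indexed by $\theta$ and a vector field $b(\theta)$ that measures the bias of the rule. Its divergence is the same for every rule, whereas a small risk would force a small divergence.

**Step 1: The populations.** Put $k=p-1$. By the theorem of Kashin (1977), there are a universal constant $c>0$ and a $k$-dimensional subspace $\mathcal N\subset\mathbb R^{2k}$ such that
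$$
\|v\|_1\ge c\sqrt k\,\|v\|_2,\qquad v\in\mathcal N. \tag{D.1}
$$
Let $U$ be a $k\times2k$ matrix with orthonormal rows and kernel $\mathcal N$. Since $k\ge2$, a small perturbation of $\mathcal N$ makes the columns $\mathbf u_j$ of $U$ pairwise linearly independent. It preserves (D.1) with a smaller constant. Let $\Pi=I-U^\top U$ be the orthogonal projection onto $\mathcal N$.

Let $f$ be the density proportional to $\exp\{-1/(1-t^2)\}$ on $(-1,1)$. It is smooth on $\mathbb R$, bounded by 1, and bounded away from zero on $[-1/2,1/2]$. Its score $\ell=-f'/f$ has mean zero and finite variance $I_f$.

For $\theta\in[-1,1]^{2k}$, give each unit a uniform cell $j\in\{1,\dots,2k\}$ and, independently, one of three types:

- With probability $1/2$, the unit is sampled and $\xi$ is uniform on $[-2,2]$.
- With probability $1/4$, it is not sampled and $\xi$ is uniform on $[-2,2]$.
- With probability $1/4$, it is not sampled and $\xi=\theta_j+\zeta$, where $\zeta\sim f$. We call such a unit *shifted*.

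Set $\mathbf X=(1,\xi\mathbf u_j^\top)^\top$. This determines $(j,\xi)$ almost surely. Bayes' formula gives $d=3/2+2f(\xi-\theta_j)$. We take $w=3/2+2f(\xi)$ for every $\theta$, so Assumption 2 holds.

The first two types give $\Sigma\succeq\operatorname{diag}\{3/4,(2k)^{-1}I\}$, so the leverage is at most $4/3+8k\le8p$. Moreover,
$$
\mathbb E|w-d|^a\le Ck^{-1}\sum_j|\theta_j|^a. \tag{D.2}
$$
Call $\theta$ *admissible* if the right side is at most $\epsilon^a$.

At $\theta=0$, let $Y$ be an independent random sign. The nonsampled outcomes are independent of all observed data, so every estimator has
$$
\mathcal R\ge(2N)^{-1/2}. \tag{D.3}
$$

**Step 2: The error vector.** Let $v_j=\sum_{i\text{ in cell }j}(\delta_i\omega_i-1)\xi_i$ and $V=\Pi v$. For $\alpha\in[-1,1]^{2k}$, consider the outcome
$$
Y=\tfrac12\eta\,\xi\,(\Pi\alpha)_j=\tfrac12\eta\,\xi\,\alpha_j-\tfrac12\eta\,\xi\,\mathbf u_j^\top U\alpha.
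$$
The first term is bounded by $\eta$. The second is linear in $\mathbf X$ and has second moment at most 1. Assumption 4 therefore holds, and $\widehat\mu-\mu=\eta\,\alpha^\top V/(2N)$.

The rule does not use outcomes, so $V$ does not depend on $\alpha$. With $\Gamma=2N\mathcal R/\eta$, every admissible $\theta$ satisfies
$$
\sup_{\|\alpha\|_\infty\le1}\mathbb E_\theta(\alpha^\top V)^2\le\Gamma^2,\qquad \sum_j\sigma_j(\theta)^2\le\Gamma^2, \tag{D.4}
$$
where $\sigma_j(\theta)^2=\mathbb E_\theta V_j^2$. The second inequality follows by averaging the first over random signs.

Let $\mathcal F$ record all cells and types, and the values of $\xi$ for the units that are not shifted. Its law does not depend on $\theta$. Let $M_j$ be the number of shifted units in cell $j$, and let $W_j$ be the sum of their values of $\xi$. Given $\mathcal F$, the rule sees $W$ only through $UW$. Hence
$$
V=\Psi(UW)-\Pi W \tag{D.5}
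$$
for a measurable $\mathcal N$-valued map $\Psi$ that depends on $\mathcal F$.

We may assume that $\Psi$ is bounded. To see this, replace it by zero where its norm exceeds a large number $R$. Since $\|W\|_2\le2N$, this event has probability at most $\Gamma^2/(R-2N)^2$ for every admissible $\theta$. On it, the new $V$ satisfies $|\alpha^\top V|\le2N\sqrt{2k}$. For large $R$, (D.4) therefore remains true with $\Gamma=4N\mathcal R/\eta$. We use this $V$ and this $\Gamma$ from now on. Boundedness of $\Psi$ and smoothness of $f$ justify all differentiations below.

**Step 3: A field with constant divergence.** Put $\bar M=\mathbb EM_j=N/(8k)$, and let
$$
\mathcal G=\{\bar M/2\le M_j\le2\bar M\text{ for all }j\}.
$$
By (2.3), $\bar M\ge\sqrt N/8\ge k/8$. Chernoff's bound gives $\mathbb P(\mathcal G)\ge1/2$ for large $N$. Define
$$
b_j(\theta)=\mathbb E_\theta\big(V_j1_{\mathcal G}\,\bar M/M_j\big).
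$$

Condition on $\mathcal F$, on the event $\mathcal G$. Then $W$ is the vector $\mathbf t=(M_j\theta_j)_j$ plus noise whose density is smooth, compactly supported and free of $\theta$. Let $B(\mathbf t)$ be the conditional mean of (D.5), regarded as a function on $\mathbb R^{2k}$. It is smooth and takes values in $\mathcal N$. It also satisfies
$$
B(\mathbf t+\mathbf n)=B(\mathbf t)-\mathbf n,\qquad \mathbf n\in\mathcal N.
$$
Its Jacobian thus has range in $\mathcal N$ and equals $-I$ on $\mathcal N$, so its trace is $-k$. Writing $\partial_j=\partial/\partial\theta_j$, the chain rule gives
$$
-\sum_j\partial_jb_j(\theta)=k\bar M\,\mathbb P(\mathcal G)\ge N/16. \tag{D.6}
$$

We next bound the size of $b$ at admissible $\theta$. The vector $\mathbb E_\theta(V1_{\mathcal G})$ belongs to $\mathcal N$ and has $\ell_1$ norm at most $\Gamma$ by (D.4). By (D.1), its Euclidean norm is at most $C\Gamma/\sqrt k$. Since $\mathbb V(M_j)\le\bar M$, the Cauchy–Schwarz inequality gives
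$$
|b_j(\theta)-\mathbb E_\theta(V_j1_{\mathcal G})|\le2\sigma_j(\theta)\bar M^{-1/2}.
$$
Using (D.4) and $\bar M\ge k/8$, we conclude that
$$
\|b(\theta)\|_2\le C\Gamma/\sqrt k. \tag{D.7}
$$

**Step 4: The term $\eta\epsilon$.** Draw $\theta_j=c_0\epsilon\zeta_j$, with independent $\zeta_j\sim f$. By (D.2), every such $\theta$ is admissible if $c_0$ is a small constant. Average (D.6) over this prior, integrate by parts, and apply (D.7):
$$
\frac N{16}\le\frac1{c_0\epsilon}\Big|\mathbb E\sum_jb_j(\theta)\ell(\zeta_j)\Big|\le\frac{(2kI_f)^{1/2}}{c_0\epsilon}\cdot\frac{C\Gamma}{\sqrt k}.
$$
Thus $\Gamma\ge cN\epsilon$, which means that
$$
\mathcal R\ge c\eta\epsilon. \tag{D.8}
$$

**Step 5: Bounding a derivative by nearby values.** Let $\zeta_1,\dots,\zeta_M$ be independent with density $f$, and let $\chi$ be measurable and locally bounded. For distinct indices $i_1,\dots,i_l$, placing one derivative on each of $l$ convolution factors gives
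$$
\frac{d^l}{dt^l}\mathbb E\chi\Big(t+\sum_i\zeta_i\Big)=\mathbb E\Big\{\chi\Big(t+\sum_i\zeta_i\Big)\ell(\zeta_{i_1})\cdots\ell(\zeta_{i_l})\Big\}.
$$
Products of scores over different subsets are orthogonal. Their average over all subsets of size $l$ therefore has second moment $I_f^l/\binom Ml\le(I_fl/M)^l$.

Apply this to the shifted units of cell $j$, conditionally on $\mathcal F$ and the other cells. Each derivative in $\theta_j$ contributes a factor $M_j$. The Cauchy–Schwarz inequality yields
$$
|\partial_j^lb_j(\theta)|\le2(2I_fl\bar M)^{l/2}\sigma_j(\theta),\qquad 1\le l\le L_1:=\lfloor\bar M/2\rfloor.
$$
Put $\Delta=\{4e(2I_f\bar M)^{1/2}\}^{-1}$, so that $\Delta\asymp(k/N)^{1/2}$. Since $l!\ge(l/e)^l$,
$$
\Delta^l|\partial_j^lb_j(\theta)|/l!\le2\cdot4^{-l}\sigma_j(\theta). \tag{D.9}
$$

Let $\mathbf e_j$ be the $j$th coordinate vector, and suppose that $\theta+t\Delta\mathbf e_j$ is admissible for all $|t|\le1$. Write $\phi_j(t)=b_j(\theta+t\Delta\mathbf e_j)$. For $2\le L\le L_1$, let $Q$ be the Taylor polynomial of $\phi_j$ at zero of degree $L-1$.

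Expand $\phi_j$ with a remainder of order $L_1$. Use (D.9) at $\theta$ for the coefficients, and use (D.9) with $\sigma_j\le\Gamma$ along the segment for the remainder. Since $4^{-L_1}\le2^{-L}k^{-1/2}$ for large $N$,
$$
\sup_{|t|\le1}|\phi_j(t)-Q(t)|\le C2^{-L}\{\sigma_j(\theta)+\Gamma/\sqrt k\}.
$$

Write $\|\phi\|^2=\frac12\int_{-1}^1\phi^2$. The polynomials $\sqrt{2l+1}\,P_l$, with $P_l$ the Legendre polynomials, are orthonormal for this norm. They satisfy $|P_l'(0)|=l|P_{l-1}(0)|\le\sqrt l$ for $l\ge1$. Hence $|Q'(0)|\le L^{3/2}\|Q\|$. Since $Q'(0)=\Delta\,\partial_jb_j(\theta)$,
$$
\Delta|\partial_jb_j(\theta)|\le L^{3/2}\Big[\|\phi_j\|+C2^{-L}\{\sigma_j(\theta)+\Gamma/\sqrt k\}\Big]. \tag{D.10}
$$

**Step 6: The term $\eta\psi_*$.** Put $s_0=N\psi_*^2=\epsilon^ap(N/p)^{a/2}$. By (D.2), there is a constant $0<c_1\le1/2$ such that $\theta$ is admissible whenever it has at most $c_1s_0$ nonzero coordinates, each bounded by $2\Delta$.

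If $c_1s_0<1$, then $\psi_*\le CN^{-1/2}$. If $s_0>p$, then $\psi_*\le\epsilon$. In either case, (D.3) and (D.8) already prove the theorem. Otherwise set
$$
s=\lfloor c_1s_0\rfloor-1,\qquad L=\lceil\log_2(s+4)\rceil.
$$
Then $1\le s+1\le k$, and $2\le L\le L_1$ for large $N$.

Draw a uniform subset $J\subset\{1,\dots,2k\}$ of size $s$. Set $\theta_j=2\Delta\zeta_j$ on $J$, with independent $\zeta_j\sim f$, and set $\theta_j=0$ elsewhere. For the coordinates in $J$, integration by parts and (D.7) give
$$
\Delta\Big|\mathbb E\sum_{j\in J}\partial_jb_j(\theta)\Big|\le C\Gamma\sqrt{s/k}\le C\Gamma. \tag{D.11}
$$

For $j\notin J$, inequality (D.10) applies. The uniform density on $[-\Delta,\Delta]$ is at most a constant multiple of the density of $2\Delta\zeta_j$. Let $(J',\theta')$ be drawn in the same way as $(J,\theta)$, but with $|J'|=s+1$. Counting the pairs $(J\cup\{j\},j)$ and using (D.7),
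$$
\mathbb E\sum_{j\notin J}\|\phi_j\|^2\le C\,\frac{2k-s}{s+1}\,\mathbb E\sum_{j\in J'}b_j(\theta')^2\le\frac{C\Gamma^2}{s+1}.
$$
Also, $\sum_j\sigma_j(\theta)\le\sqrt{2k}\,\Gamma$ and $2^{-L}\le(s+1)^{-1/2}$. Summing (D.10) and applying the Cauchy–Schwarz inequality therefore gives
$$
\Delta\,\mathbb E\sum_{j\notin J}|\partial_jb_j(\theta)|\le CL^{3/2}\,\Gamma\sqrt{k/(s+1)}. \tag{D.12}
$$

The bound in (D.11) is no larger in order, because $s+1\le k$. Combining (D.6), (D.11) and (D.12), with $\Delta\asymp(k/N)^{1/2}$, we obtain
$$
\Gamma\ge cL^{-3/2}\sqrt{N(s+1)}.
$$
Finally, $\Gamma=4N\mathcal R/\eta$, $s+1\ge c_1s_0/2$ and $L\le C\log(e+s_0)$. Hence
$$
\mathcal R\ge c\,\eta\psi_*\log^{-3/2}(e+s_0).
$$
Together with (D.3) and (D.8), this proves Theorem 4.3. ∎

**Proof of Remark 1.** Let $\mathcal S$ be the event that the sampled covariates span $\mathbb R^p$. It is determined by $\mathcal F$. It holds almost surely when each cell contains two sampled units, so its probability tends to one.

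On $\mathcal S$, calibration gives $Uv=0$, and hence $V=v$. The bounded outcomes $Y=\eta\xi\alpha_j/2$ therefore yield (D.4) for $V1_{\mathcal S}$. The rest of the proof applies with $V1_{\mathcal S}$ and $\mathcal G\cap\mathcal S$ in place of $V$ and $\mathcal G$. For the uncalibrated weights and $|Y|\le\eta$, the error has mean at most $\eta\epsilon$ in absolute value and variance at most $C\eta^2/N$. ∎
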